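# Learning to Optimize with One State and an Unknown Control Coefficient: A Threshold at Three Quarters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shadow-price learning scheme of Evans and McGough (2013), the agent estimates the effect of her control by least squares but never experiments. We ask whether revising her shadow price varies her behavior enough to reveal that effect. We answer this for linear-quadratic problems with one state, one control, no constant term and Gaussian shocks. Let β be the discount factor and M, with |M| < 1, the persistence of the optimally controlled state. The following hold for almost every transition equation. If βM² < 3/4, the agent converges to a suboptimal rule with probability one. If βM² > 3/4, and she starts from a zero state with a nonzero estimate of the control's effect, she learns the optimal rule with probability strictly between zero and one.

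**Outline.** Introduction; literature; shadow-price learning; learning to optimize in a scalar LQ set-up; a Crusoe example; conclusions. Proofs are in the Appendix.

## 1. Introduction

Under shadow-price (SP) learning, an agent estimates the transition equation $x_{t+1}=Ax_t+Bu_t+\varepsilon_{t+1}$ and a shadow-price equation $\lambda_t=Hx_t$. She uses them to solve a two-period problem at each date. Theorem 2 of Evans and McGough (2013) states that, in a linear-quadratic (LQ) problem with a suitable projection facility, the estimates of $H$, $A$ and $B$ converge almost surely to their correct values.

There is an obstacle. As the decision rule settles down, $u_t$ becomes a fixed multiple of $x_t$, and the regressors in the transition equation become collinear. Only changes in the rule carry information about $B$.

The SP learner has a source of such changes that an agent who solves her dynamic program lacks. Her shadow price is wrong, and she corrects it slowly. **Can learning to optimize take the place of experimentation?**

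In the scalar problem we show that it can, but only when $\beta M^2>3/4$, and then only with probability less than one. The number $\beta M^2$ is the derivative of the T-map for the shadow price. A small derivative is normally good news, because it means fast learning. Here it guarantees that the agent ends up with the wrong rule.

## 2. Literature on learning without experimentation

- **Lin, Kumar and Seidman (1985), Polderman (1986), Faradonbeh, Tewari and Michailidis (2020).** Adaptive LQ control has a continuum of self-confirming parameter values. Generically only the true one gives the optimal rule. We study the probability of reaching it.

- **Lai and Robbins (1982), den Boer and Zwart (2014).** In static control and pricing problems, acting on least-squares estimates can fail with positive probability.

- **Kaji, Kandori and Yamamoto (2026).** This is the closest work. In a Gaussian regression with a chosen regressor, learning is complete exactly when the precision of the slope diverges. Smooth decision rules learn incorrectly almost surely on a regular set of parameters. Our Theorem 1 is the counterpart of their precision criterion. Our problem has an endogenous state, and decisions depend on a slowly moving belief in addition to the posterior. Theorem 2 determines when that belief overturns almost-sure failure.

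- **Sternby (1977), Kumar (1990), Lai and Wei (1982).** We borrow the Bayesian interpretation of least squares from the first two, and the logarithmic error bound from the third.

- **Marcet and Sargent (1995).** Least-squares learning can converge more slowly than $t^{-1/2}$. That slowness is what generates information here.

- **Evans and McGough (2018).** As we recall it, this longer version takes $B$ as known. Our results concern the 2013 formulation, in which $B$ is estimated, and do not bear on the known-$B$ case.

## 3. Shadow-price learning

The agent's problem is
$$\max\; -E\sum_{t\ge0}\beta^t\,(Rx_t^2+2Wx_tu_t+Qu_t^2),\qquad x_{t+1}=Ax_t+Bu_t+\varepsilon_{t+1}.$$
All variables are scalars, $0<\beta<1$, $Q>0$ and $RQ>W^2$. The shocks are i.i.d. normal, with mean zero and variance normalized to one. Write $\theta=(A,B)$, and let $P=-H/2$.

Given beliefs $(P,\theta)$ with $P>0$, the first-order conditions give the decision rule and the revised shadow-price coefficient:
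$$F(P,\theta)=-\frac{W+\beta ABP}{Q+\beta B^2P},\qquad T(P,\theta)=R+WF+\beta AP(A+BF).$$
Equivalently, $F(P,\theta)$ is the minimizer in
$$T(P,\theta)=\min_F\,\{R+2WF+QF^2+\beta P(A+BF)^2\}.\tag{1}$$

Let $z_t=(x_t,u_t)'$, and let $\eta_{t+1}=x_{t+1}-\theta_tz_t$ be the forecast error. SP learning is the recursive system
$$\begin{aligned}
u_t&=F_tx_t,\qquad F_t=F(P_t,\theta_t),\\
G_{t+1}&=G_t+z_tz_t',\\
\theta_{t+1}&=\theta_t+\eta_{t+1}z_t'G_{t+1}^{-1},\\
P_{t+1}&=P_t+\gamma_t\,\big(T(P_t,\theta_t)-P_t\big),\qquad \gamma_t=x_t^2/X_{t+1},
\end{aligned}\tag{2}$$
where $X_t$ is the upper left entry of $G_t$. An initial condition consists of $x_0$, $\theta_0$, $P_0>0$ and a positive definite $G_0$. The recursion is always well defined, without a projection facility.

This is the timing that Evans and McGough describe in words. Their displayed recursion lags the transition regression by one more period, and we do not treat that variant.

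If $B\ne0$ or $\beta A^2<1$, then $T(\cdot,\theta)$ has a unique positive fixed point $\bar P(\theta)$. The optimal rule is $\bar F=F(\bar P,\theta)$, and we put $M=A+B\bar F$. By the envelope theorem, $T_P(\bar P,\theta)=\beta M^2$. Define
$$a=1-\beta M^2 .$$

## 4. Learning to optimize in a scalar LQ set-up

Say that the agent *learns to optimize* if $F_t\to\bar F$. Let $I_t=1/(G_t^{-1})_{22}$ be the precision of her estimate $B_t$. It is nondecreasing.

Fix preferences and an initial condition. Below, "almost every economy" means Lebesgue-almost every $\theta$ with $|M|<1$.

**Theorem 1.** *In almost every economy, $\theta_t$ and $F_t$ converge almost surely, and almost surely one of the following holds.*

1. *$I_t\to\infty$, and $(P_t,\theta_t,F_t)\to(\bar P,\theta,\bar F)$.*
2. *$I_t$ is bounded, $B_\infty\ne B$ and $F_\infty\ne\bar F$. The error is self-confirming: $A_\infty+B_\infty F_\infty=A+BF_\infty$.*

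The main result says which case occurs.

**Theorem 2.** *In almost every economy:*

*(a) If $\beta M^2<3/4$, the agent learns to optimize with probability zero.*

*(b) If $\beta M^2>3/4$, $x_0=0$ and $B_0\neq0$, she learns to optimize with probability strictly between zero and one.*

*(c) Almost surely on the event that she learns to optimize, $t^{a}(P_t-\bar P)$ converges to a nonzero limit.*

Some condition like $B_0\neq0$ is needed in (b). If $B_0=W=0$ and $G_0$ is diagonal, the agent never uses her control. The next result shows that a resetting projection facility does not help in case (a).

**Corollary 3.** *Suppose $(P_t,\theta_t)$ is reset to a fixed point with $P>0$ whenever it leaves a fixed Borel set. In almost every economy with $\beta M^2<3/4$, beliefs converge to $(\bar P,\theta)$ with probability zero.*

A rough calculation explains the threshold. An error in the shadow price decays like $t^{-a}$ and moves the decision rule by a similar amount. This movement yields precision $I_t\approx t^{1-2a}$, and hence an error in $B_t$ of order $t^{a-1/2}$. That error is negligible relative to $t^{-a}$ exactly when $a<1/4$. Otherwise revisions of $B_t$ are large enough to offset the movement in $P_t$.

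The hard part of (a) is to show that revisions of $B_t$ cannot themselves keep the rule moving. The proof finds a shifted measure of experimentation in which the leading additive noise cancels (Lemma 1). The remaining noise is multiplicative and cannot sustain learning.

## 5. Example: a Crusoe economy

Take a Crusoe economy with one vintage of trees, in deviations from a known steady state. The loss is $\phi x_t^2+u_t^2$, and $B<0$ is the effect of consumption on next period's stock. For $A>0$, the Riccati equation gives
$$M+\frac1{\beta M}=A+\frac1{\beta A}+\frac{\phi B^2}{A}.$$
Thus $\beta M^2>3/4$ is equivalent to
$$\sqrt\beta\left(A+\frac1{\beta A}+\frac{\phi B^2}{A}\right)<\frac{7}{2\sqrt3}.$$
For $\beta=0.95$ and $(A,B)$ near $(1,-1)$, the cutoff is $\phi\approx0.021$. A Crusoe who cares more than this about stabilizing his stock corrects his shadow price too quickly to learn his technology.

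## 6. Conclusions

- In almost every stationary scalar Gaussian problem with $B$ estimated, SP learning fails almost surely when $\beta M^2<3/4$. This includes all discount factors $\beta\le3/4$.
- Above the threshold, slow correction of the shadow price can supply all the experimentation that is needed, but it need not do so.
- The analysis does not cover several states, a constant term or non-Gaussian shocks. The cancellation in Lemma 1 uses the scalar structure.

## Appendix: Proofs

Throughout, $\Delta y_t=y_{t+1}-y_t$. Positive constants $c,C$ may change from line to line, and $\Lambda$ denotes a constant times a power of the logarithm of the current date. We discard the null set of $\theta$ with $BM=0$.

### A.1 Least squares and the proof of Theorem 1

Write
$$G_t=\begin{pmatrix}X_t&f_tX_t\\ f_tX_t&I_t+f_t^2X_t\end{pmatrix}.$$
Thus $f_t$ is a weighted average of $f_0$ and the past rules. Put
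$$d_t=F_t-f_t,\quad v_t=d_tx_t,\quad m_t=A_t+B_tf_t,\quad S_t=Q+\beta B_t^2P_t,\quad \kappa_t=\frac{x_t^2}{X_t}+\frac{v_t^2}{I_t}.$$
The partitioned regression formulas are
$$\Delta f_t=\frac{v_tx_t}{X_{t+1}},\quad \Delta m_t=\frac{(\eta_{t+1}+B_tv_t)x_t}{X_{t+1}},\quad \Delta I_t=(1-\gamma_t)v_t^2,\quad \Delta B_t=\frac{v_t\eta_{t+1}}{I_t(1+\kappa_t)}.\tag{3}$$
We also have
$$I_t=\min_f\Big\{(-f,1)G_0(-f,1)'+\sum_{s<t}(F_s-f)^2x_s^2\Big\},\tag{4}$$
$$\Delta\big[(m_t-A-Bf_t)X_t\big]=x_t\varepsilon_{t+1}.\tag{5}$$
The first-order condition for the control becomes
$$S_td_t=-(Qf_t+W+\beta B_tP_tm_t).\tag{6}$$

By (1), $T$ is nondecreasing and concave in $P$, with $T(0,\theta)=R-W^2/Q>0$. Whenever $\bar P(\theta_t)$ exists,
$$\Delta P_t=a_t\gamma_t\big(\bar P(\theta_t)-P_t\big),\tag{7}$$
where $1-a_t$ is the slope of the chord of $T(\cdot,\theta_t)$ between $P_t$ and $\bar P(\theta_t)$. Hence $(R-W^2/Q)/\bar P(\theta_t)\le a_t\le1$. Moreover $a_t$ is a smooth function of $(P_t,\theta_t)$ that equals $a$ at $(\bar P,\theta)$.

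We often use $\prod_{s\le j<t}(1-\gamma_j)=X_s/X_t$. In particular, if the gains are small and the coefficients $a_j$ exceed $b>0$ by a fixed margin, then
$$\prod_{s\le j<t}(1-a_j\gamma_j)\le (X_s/X_t)^b.\tag{8}$$

Let $\mathbb P_\theta$ be the law of the process in economy $\theta$. Let $\mathbb P$ be the joint law when $\theta$ is drawn from $N(\theta_0,G_0^{-1})$. A $\mathbb P$-null event is $\mathbb P_\theta$-null for almost every $\theta$. Under $\mathbb P$, the posterior at date $t$ is $N(\theta_t,G_t^{-1})$. Consequently:

- $\theta_t$ is an $L^2$-bounded martingale and converges.
- $\xi_{t+1}=\eta_{t+1}/\sqrt{1+\kappa_t}$ is standard normal given the observed history.
- $\sqrt{I_t}\,(B_t-B)$ is standard normal for every $t$.

Write $|y|_G^2=yGy'$. The ratio of the date-$N$ posterior density at $\theta$ to the date-$t$ density is a likelihood ratio, and so a nonnegative $\mathbb P_\theta$-martingale. By the maximal inequality, with probability at least $1-\delta$,
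$$|\theta_t-\theta|^2_{G_t}\le|\theta_N-\theta|^2_{G_N}+\log\frac{\det G_t}{\det G_N}+2\log\frac1\delta\qquad\text{for all }t\ge N.\tag{9}$$

**Proof of Theorem 1.** Work under $\mathbb P$. The conditional probability that $|x_{t+1}|\ge1$ is bounded below, so $X_t\to\infty$ and $\sum\gamma_t=\infty$. If $\bar P(\theta_\infty)$ exists, (7) gives $P_t\to\bar P(\theta_\infty)$. Then $F_t$ converges, and $f_t$ has the same limit.

Suppose $I_t\to\infty$. Then $B_\infty=B\ne0$, so the preceding remark applies and $f_t$ is bounded. Thus $G_t^{-1}\to0$ and $\theta_\infty=\theta$. This is case 1.

Suppose $I_t$ is bounded. By (3) and Cauchy–Schwarz, $\sum|\Delta f_t|\le\sqrt{I_\infty/X_0}$, so $f_t$ and $m_t$ converge. Given the whole history, $\theta$ is normally distributed on the line $A+Bf_\infty=m_\infty$, and $B$ has variance $1/I_\infty>0$. Hence $B\ne B_\infty$ almost surely.

If $\bar F=f_\infty$, then $M=m_\infty\ne0$, and
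$$\bar P=\frac{R+2Wf_\infty+Qf_\infty^2}{1-\beta m_\infty^2},\qquad Qf_\infty+W+\beta B\bar Pm_\infty=0.$$
These equations determine $B$ from the history, so this event has probability zero.

It remains to show that $F_t\to f_\infty$ when $\bar P(\theta_\infty)$ does not exist. In that case $B_\infty=0$ and $\beta m_\infty^2\ge1$. Since $\Delta I_t\to0$, we have $v_t=o(1+|x_t|)$. With $\lambda=\beta^{-1/4}>1$, it follows that eventually
$$|x_{t+1}|\ge\lambda|x_t|-1-|\varepsilon_{t+1}|.$$
For large $K$, the event that $|x_t|\ge K$ and $\sum_{j\ge1}\lambda^{-j}(1+|\varepsilon_{t+j}|)\le K-1$ has probability bounded below, given the history at $t-1$. By Lévy's zero-one law it occurs for arbitrarily large $t$. Hence $|x_t|\to\infty$ and $d_t=v_t/x_t\to0$. ∎

### A.2 Two lemmas

Define
$$h_t=R+2Wf_t+Qf_t^2-(1-\beta m_t^2)P_t,\qquad V_t=S_t\Big(d_tX_t+\frac{I_tB_t}{m_t}\Big).$$
Here $h_t$ is the Bellman residual at the average rule, and $V_t$ is the shifted measure of experimentation. Completing the square in (1) gives
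$$\Delta P_t=\gamma_t(h_t-S_td_t^2).\tag{10}$$

Call a stretch of dates *regular* if on it $X_t\asymp t$, $I_t=O(t)$ and $|x_t|+|\eta_{t+1}|\le\Lambda$, while $(f_t,m_t,P_t,B_t)$ stays in a compact set with $m\ne0$ and $P>0$. Let $U_t=\sum_{s<t}2\beta P_sm_sx_s\eta_{s+1}$, summed from the initial date.

**Lemma 1.** *On a regular stretch,*
$$V_{t+1}=\Big(1-\frac{k_tx_t\eta_{t+1}}{1+\kappa_t}\Big)V_t+e_t,\qquad k_t=\frac{\beta P_tm_t}{S_tI_t}-\frac{Q+3\beta B_t^2P_t}{m_tS_tX_t},\tag{11}$$
*where*
$$|e_t|\le\Lambda\big(|h_t|+v_t^2+|v_t|/I_t+I_t/t\big).$$
*If also $|U_t|\le\Lambda\sqrt t$, then $\hat h_t=h_t-U_t/X_t$ satisfies*
$$\hat h_{t+1}=\big(1-(1-\beta m_{t+1}^2)\gamma_t\big)\hat h_t+O\big(v_t^2/t+\Lambda t^{-3/2}\big).\tag{12}$$

*Proof.* In this proof only, drop the subscript $t$, so that $B$ means $B_t$. Write $+$ for $t+1$ and $\eta$ for $\eta_{t+1}$.

By (6), $SdX=-(QfX+WX+\beta BPmX)$. We have $\Delta(fX)=ux$, $\Delta(mX)=xx_+$ and $Qu+Wx+\beta BP(x_+-\eta)=0$. With (10), these give the exact identity
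$$\Delta(SdX)=-\beta P\,(mX\Delta B+Bx\eta)-\beta Pxx_+\Delta B-\beta B_+m_+(hx^2-Sv^2).$$
The last two terms satisfy the bound on $e$. By (3),
$$mX\Delta B+Bx\eta=\frac{x\eta}{1+\kappa}\Big(\frac{mV}{SI}+B\kappa\Big).$$
This is the cancellation: apart from $B\kappa=O(\Lambda/t+v^2)$, the bracket is proportional to $V$.

For the other part of $V$, Taylor expansion gives
$$\Delta\Big(\frac{SIB}{m}\Big)=\frac{Q+3\beta B^2P}{m}\,I\Delta B+O\big(\Lambda(v^2+I/t)\big).$$
Here $I\Delta B=dx\eta/(1+\kappa)$ and $d=V/(SX)+O(I/t)$. Adding the two parts proves (11).

Next, (3) gives
$$\Delta h=\frac{2(W+Qf+\beta BPm)vx+2\beta Pmx\eta}{X_+}-(1-\beta m_+^2)\Delta P+O(\Lambda/t^2).$$
By (6), the first term of the numerator is $-2Sv^2$. Substitute (10) and subtract $\Delta(U/X)$. The remaining term in $U$ is $\beta m_+^2\gamma U/X=O(\Lambda t^{-3/2})$, which proves (12). ∎

We control the multipliers in (11) through fractional moments, a standard device for random linear recursions. For $0<\alpha<1$ and standard normal $\xi$, let
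$$\nu(p,q)=E|1-q-p\xi|^\alpha .$$

**Lemma 2.** *Fix $\alpha,\rho\in(0,1)$ and $c_1,c_2,c_3>0$. There are constants $c,C,I_*>0$ and increasing events $\Omega_N$, depending only on the shocks and with probabilities tending to one, such that the following holds. Suppose $s\geq N$ and, for $s\le j<t$,*
$$|x_{j+1}-\varepsilon_{j+1}|\le\rho|x_j|,\qquad x_j^2\le c_3\log j,\qquad I_j\ge I_*,$$
$$c_1\min(|x_j|,1)\le I_j|p_j|\le c_2|x_j|,\qquad |q_j|\le cp_j^2.$$
*Then on $\Omega_N$,*
$$\prod_{s\le j<t}\nu(p_j,q_j)\le t^{C/I_s^2}\exp\big(-c(t-s)/I_t^2\big).$$

*Proof.* For $|q|\le cp^2$ and $p\to0$,
$$\nu(p,q)=1-\alpha q-\tfrac12\alpha(1-\alpha)p^2+o(p^2).$$
Also $\nu\le(1+|q|+|p|)^\alpha$ always. So if $c$ is small, there is $p_*>0$ such that $\log\nu\le-cp^2+Cp^2\mathbf 1\{|p|>p_*\}$.

Let $\psi(x)=\max(x^2-K^2/2,0)$, and take $I_*\ge c_2K/p_*$. Then
$$\log\nu(p_j,q_j)\le I_j^{-2}\big[-c'\min(x_j^2,1)+C'\psi(x_j)\big],\tag{13}$$
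with $c',C'$ independent of $K$. The first hypothesis and the convexity of $\psi$ give
$$\min(x_j^2,1)+\min(x_{j+1}^2,1)\ge\min(\varepsilon_{j+1}^2/4,1),$$
$$\psi(x_{j+1})\le\rho\,\psi(x_j)+(1-\rho)\,\psi\big(\varepsilon_{j+1}/(1-\rho)\big).$$
The brackets in (13) therefore sum to at most $C(1+x_s^2)+\sum_{s<j\le t}g(\varepsilon_j)$, where
$$g(e)=-\tfrac12c'\min(e^2/4,1)+C'\psi\big(e/(1-\rho)\big).$$

Choose $K$ so that $Eg<0$. Since $g$ has exponential moments near zero, there are $\lambda,c''>0$ with $Ee^{\lambda(g+c'')}\le1$. Let $\Omega_N$ be the event that
$$\sum_{s<j\le t}\big(g(\varepsilon_j)+c''\big)\le\frac4\lambda\log t\qquad\text{for all }N\le s<t.\tag{14}$$
Each inequality fails with probability at most $t^{-4}$, so the probability of $\Omega_N$ tends to one. Summation by parts against the nonincreasing weights $I_j^{-2}$ finishes the proof. The conclusion at date $t$ uses (14) only up to date $t$. ∎

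### A.3 Proofs of Theorem 2(a), Theorem 2(c) and Corollary 3

Work under $\mathbb P$, on the event that $I_t\to\infty$ and $|M|<1$. By Theorem 1, beliefs converge to the truth and $A+BF_t\to M$. Comparison with the AR(1) process with coefficient $M$ gives $x_t^2=O(\log t)$ and $X_t/t\to1/(1-M^2)$. By (4), $I_t=o(t)$. Thus all late dates form a regular stretch. The martingale strong law and (5) give
$$|U_t|\le\Lambda\sqrt t,\qquad |m_t-A-Bf_t|\le\Lambda t^{-1/2}.\tag{15}$$
Constants in this subsection may depend on the path.

**Step 1: a bound on experimentation.** We show that
$$|d_t|\le t^{-1+o(1)}\Big(\sqrt t+I_t+\sum_{s<t}|h_s|\Big).\tag{16}$$

Put $p_t=k_tx_t/\sqrt{1+\kappa_t}$, so that the multiplier in (11) is $1-p_t\xi_{t+1}$. Define $e_t$ by (11) at every date, setting $k_t=V_t=0$ if $m_t=0$.

The product $k_tI_t$ has a nonzero limit, and eventually $\kappa_t\le x_t^2$. So Lemma 2 applies at all late dates, with $q_t=0$ and suitable rational constants. Since $I_t\to\infty$,
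$$\max_{s\le t}\prod_{s\le j<t}\nu(p_j,0)=t^{o(1)}.$$

Let $w_t=|1-p_t\xi_{t+1}|^\alpha/\nu(p_t,0)$, which has conditional mean one. Define
$$y_0=|V_0|^\alpha,\qquad y_{t+1}=w_ty_t+|e_t|^\alpha,\qquad Y_t=1+\sum_{s<t}|e_s|^\alpha.$$
Iterating (11) and using subadditivity of $|\cdot|^\alpha$ gives $|V_t|^\alpha\le t^{o(1)}y_t$.

For $\delta>0$, the process $y_tY_t^{-1-\delta}+Y_t^{-\delta}/\delta$ is a nonnegative supermartingale, because
$$\frac{\Delta Y_t}{Y_{t+1}^{1+\delta}}\le\frac{Y_t^{-\delta}-Y_{t+1}^{-\delta}}{\delta}.$$
Hence $y_t=O(Y_t^{1+\delta})$. By Hölder's inequality, $Y_t\le1+t^{1-\alpha}(\sum_{s<t}|e_s|)^\alpha$, and this sum grows at most polynomially. Letting $\alpha\uparrow1$ and $\delta\downarrow0$ along sequences gives
$$|V_t|\le t^{o(1)}\Big(1+\sum_{s<t}|e_s|\Big).$$

By (3), $\sum_{s<t}v_s^2=O(I_t)$ and $\sum_{s<t}v_s^2/I_s^2\le\Lambda$. The second bound gives $\sum_{s<t}|v_s|/I_s\le\Lambda\sqrt t$. Lemma 1 and the definition of $V_t$ now yield (16).

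**Step 2: a rate.** We show that, for every $0<b<\min(a,1/2)$,
$$|d_t|+|h_t|\le t^{-b+o(1)}.\tag{17}$$

Put $J_t=1+\sum_{1\le s<t}v_s^2s^{b-1}$. By (8), (12) and (15), $|h_t|\le Ct^{-b}J_t$. Also $I_t\le Ct^{1-b}J_t$. Thus (16) gives
$$|d_t|\le t^{-b+o(1)}J_t,\qquad \Delta J_t\le t^{-1-b+o(1)}J_t^2.$$
It suffices to show that $J_t$ is bounded.

Suppose it is not. Then $1/J_t=\sum_{s\ge t}\Delta J_s/(J_sJ_{s+1})\le t^{-b+o(1)}$. On the other hand, splitting the sum that defines $J_t$ at $t^{1-\delta}$ gives
$$J_t\le\Lambda t^{(1-\delta)b}+CI_t\,t^{-(1-\delta)(1-b)}.$$
As $\delta$ is arbitrary, $I_t\ge t^{1-o(1)}$. By (9), $|\theta_t-\theta|\le t^{-1/2+o(1)}$. By (7) and (8), $P_t-\bar P=O(t^{-b})$, and hence $F_t-\bar F=O(t^{-b})$. But then (4) gives $I_t\le t^{1-2b+o(1)}$, a contradiction.

**Step 3: the rate cannot exceed one quarter.** Suppose (17) holds for some $b\in(1/4,1/2)$. Then $I_t\le t^{1-2b+o(1)}$. By (3), (10) and (15), each of $f_t$, $P_t$ and $m_t$ is within $t^{-b+o(1)}$ of its limit. By (6),
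$$B_t=-\frac{Qf_t+W+S_td_t}{\beta P_tm_t},$$
so $|B_t-B|\le t^{-b+o(1)}$ as well. Therefore
$$\sqrt{I_t}\,|B_t-B|\le t^{1/2-2b+o(1)}\to0.$$
But $\sqrt{I_t}(B_t-B)$ is standard normal at every date. By Fatou's lemma it tends to zero with probability zero.

If $a>1/4$, Step 2 supplies such a $b$. With Theorem 1, this proves part (a).

**Step 4: part (c).** The economies with $a=1/4$ form a null set, so let $a<1/4$. By (3), (15) and (17), $m_t-M=O(t^{-a/2})$. The product of the coefficients in (12), from a late date to $t$, is therefore asymptotic to a positive constant times $t^{-a}$. Dividing (12) by this product leaves summable increments. Hence $t^ah_t$ converges to some $\ell$.

Suppose $\ell=0$ and $|d_t|\le t^{-b+o(1)}$, where $a\le b<1/2$. Summing those increments from $t$ to infinity gives
$$|h_t|\le t^{-\min(2b,1/2)+o(1)}.$$
By (16), $d_t$ obeys the same bound. Starting from $b=a$, finitely many such doublings lead to the null event of Step 3.

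So $\ell\neq0$ almost surely. Summing (10) from $t$ to infinity gives $t^a(\bar P-P_t)\to\ell/a$. ∎

**Proof of Corollary 3.** For almost every $\theta$, the reset point is not $(\bar P,\theta)$. Convergence to $(\bar P,\theta)$ then requires that (2) hold unmodified from some date $N$ on. Part (a) applies to every possible date-$N$ state. The law of that state has the same null sets for all $\theta$, since $(x_1,\dots,x_N)$ has a positive density. Fubini's theorem and a union over $N$ complete the proof. ∎

### A.4 Proof of Theorem 2(b)

We exhibit states from which success is likely and states from which failure is likely. We then show that both kinds can be reached.

Calendar time does not enter (2), so we may label the starting date $N$. In Lemmas 3 and 4, probabilities are taken under $\mathbb P_\theta$, and $o(1)$ is uniform over $t\ge N$ as $N\to\infty$.

Gaussian tail bounds show that, with probability $1-o(1)$, the following hold at all later dates:

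- $\varepsilon_t^2\le6\log t$;
- the sum of $\varepsilon_s^2$ over $(N,t]$ is $O(t)$;
- the sum of $\varepsilon_s^2$ over $(t,2t]$ is at least $ct$.

Suppose $X_N\asymp N$ and $x_N^2=O(N)$. As long as $|A+BF_t|\le\rho<1$, these bounds imply
$$X_t\asymp t,\qquad X_{2t}-X_t\ge ct,\qquad |x_t|\le\rho^{t-N}|x_N|+C\sqrt{\log t}.\tag{18}$$

Note also that
$$A+BF(P,\theta)=\frac{QA-BW}{Q+\beta B^2P}.\tag{19}$$
Since $M\ne0$, we have $\partial F/\partial P\ne0$, and $|A+BF(P,\theta)|$ is decreasing in $P$.

**Lemma 3 (success).** *Let $|M|<1$ and $a<1/4$. Let $P^\circ>0$ satisfy $P^\circ\ne\bar P$ and $|A+BF(P^\circ,\theta)|<1$. Take starting states for which both eigenvalues of $G_N$ are of order $N$, and*
$$x_N^2=O(N),\qquad \theta_N-\theta=O(N^{-1/2}),\qquad P_N\to P^\circ.$$
*Then the probability of learning to optimize tends to one.*

*Proof.* By (19), the segment from $(P^\circ,\theta)$ to $(\bar P,\theta)$ has a compact neighborhood on which $|A+BF|\le\rho<1$. Let $\tau$ be the first date at which beliefs leave this neighborhood or $I_t<c_0\sqrt{Nt}$. The constant $c_0$ is chosen below.

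With probability $1-o(1)$, (18) holds up to $\tau$ and (9) holds with $\delta=1/N$. We work on this event. Since $f_t$ is bounded, the least eigenvalue of $G_t$ is at least $c\min(X_t,I_t)$. Fix $b\in(a,1/4)$. For $t\le\tau$,
$$|\theta_t-\theta|\le C(c_0)\sqrt{\log t}\,(Nt)^{-1/4}=o(1)\,(N/t)^b.$$
By (7), $P_t$ is an average of $P_N$ and the values $\bar P(\theta_s)$. So beliefs cannot leave the neighborhood at $\tau$.

By (18), $\gamma_t\le1-c$ and $\sum\gamma_t^2\le C$. Since $a_t\ge c$, (7) gives $|P_t-\bar P|\le C(N/t)^c$, and hence $|a_t-a|\le C(N/t)^c$. It follows that
$$\pi_t:=\prod_{N\le s<t}(1-a_s\gamma_s)\asymp(N/t)^a.$$
Solving (7) and using $b>a$, we get $P_t-\bar P=\pi_t\,(P^\circ-\bar P+o(1))$. Therefore
$$|F_t-\bar F|\asymp(N/t)^a,\tag{20}$$
with constants that do not depend on $c_0$ once $N$ is large.

Choose a large constant $k$. For $kN\le t\le\tau$, the values of $|F_s-\bar F|$ on $[t/k,2t/k]$ then exceed those on $[t/2,t)$ by at least $c(N/t)^a$. By (4) and (18),
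$$I_t\ge c\,t\,(N/t)^{2a}\ge c\sqrt{Nt}.$$
For $t\le kN$ we have $I_t\ge I_N\ge c\sqrt{Nt}$. Taking $c_0$ smaller than both constants gives $\tau=\infty$. Now (20) proves the lemma. ∎

We next construct mistaken beliefs that confirm themselves. For $0<|\tilde m|<1/2$, put
$$\tilde F=\frac{\tilde m-A}{B},\quad \tilde P=\frac{R+2W\tilde F+Q\tilde F^2}{1-\beta\tilde m^2},\quad \tilde B=-\frac{Q\tilde F+W}{\beta\tilde P\tilde m},\quad \tilde A=\tilde m-\tilde B\tilde F.\tag{21}$$
Then $\tilde P=\bar P(\tilde\theta)$, and $\tilde F$ is optimal for $\tilde\theta=(\tilde A,\tilde B)$. Under $\tilde F$, both $\theta$ and $\tilde\theta$ give the state persistence $\tilde m$.

**Lemma 4 (failure).** *Given (21), there is $I_*$ with the following property. Take starting states with $X_N=N+O(1)$, $|x_N|\le1$ and $I_*\le I_N=O(1)$, and with*
$$|\theta_N-\tilde\theta|+|P_N-\tilde P|+|f_N-\tilde F|=O(N^{-2/3}).$$
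*Then the probability that $I_t$ stays bounded tends to one.*

*Proof.* Initially $d_N$, $h_N$ and $m_N-A-Bf_N$ are $O(N^{-2/3})$, so $V_N=O(N^{1/3})$. Let $\tau$ be the first date at which one of the following fails:

1. $(f_t,m_t,P_t,B_t)$ lies in a fixed small neighborhood of $(\tilde F,\tilde m,\tilde P,\tilde B)$;
2. $|d_t|\le t^{-1/4}$;
3. $\sum_{N\le s<t}v_s^2\le1$.

Fix $\alpha=0.9$. Let $\sigma$ be the first date at which (14) fails, or one of the shock bounds preceding (18) fails, or one of the sums
$$\sum_{N\le s<\min(t,\tau)}x_s\varepsilon_{s+1},\qquad \sum_{N\le s<\min(t,\tau)}P_sm_sx_s\varepsilon_{s+1}$$
exceeds $\sqrt t\log^3t$ in absolute value. The exponential martingale inequality shows that $\sigma=\infty$ with probability $1-o(1)$.

Consider dates $t\le\tau$ with $t<\sigma$. By (3) and (5), $f_t-f_N=O(N^{-1/2})$ and $|m_t-A-Bf_t|\le\Lambda t^{-1/2}$. The forecast error is
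$$\eta_{t+1}=\varepsilon_{t+1}+\delta_tx_t,\qquad \delta_t=A+Bf_t-m_t+(B-B_t)d_t.$$
Since $\sum_{N\le s<t}|v_s|=O(\sqrt t)$, it follows that $|U_t|\le\Lambda\sqrt t$. Apply (12), and (8) with $b=2/3$, to get $|h_t|\le\Lambda t^{-1/2}$. Thus $(f_t,m_t,P_t)$ is within $o(1)$ of $(\tilde F,\tilde m,\tilde P)$. For $t<\tau$ and $t+1<\sigma$, Lemma 1 gives
$$|e_t|\le\Lambda\big(t^{-1/2}+|V_t|/t\big).$$

The multiplier in (11) is $1-q_t-p_t\varepsilon_{t+1}$, where $p_t=k_tx_t/(1+\kappa_t)$ and $q_t=p_t\delta_tx_t$. Because $I_t$ is bounded and $\delta_t=o(1)$, we have $q_t=o(1)p_t^2$. Lemma 2 therefore applies. For large $I_*$ it bounds the products of the $\nu(p_j,q_j)$ by $t^{0.01}e^{-c(t-s)}$.

Let $y_t=E[\,|V_t|^\alpha;\ t\le\tau,\ t<\sigma\,]$. Iterate (11). Write the $\alpha$-th power of each absolute multiplier as $\nu(p_j,q_j)$ times a variable with conditional mean one, and take expectations. This gives
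$$y_t\le t^{0.01}\Big[e^{-c(t-N)}|V_N|^{0.9}+\sum_{N\le s<t}e^{-c(t-s-1)}\Lambda\big(s^{-0.45}+s^{-0.9}y_s\big)\Big].$$
Multiply by $t^{-0.6}$ and sum up to a finite horizon. The terms in $y_s$ are at most $o(1)$ times the left side. The other terms are $o(1)$, uniformly in the horizon. Hence $\sum_tt^{-0.6}y_t=o(1)$.

So with probability $1-o(1)$, $\sigma=\infty$ and
$$\sum_{N\le t\le\tau}t^{-0.6}|V_t|^{0.9}\le1.$$
On this event $|V_t|\le t^{2/3}$ and $d_t=O(t^{-1/3})$ up to $\tau$, and
$$\sum_{N\le t\le\tau}v_t^2\le\sum_{N\le t\le\tau}\Lambda\,\frac{V_t^2+1}{t^2}=o(1).$$
By (6), $B_t=\tilde B+o(1)$. None of the three conditions can fail, so $\tau=\infty$ and $I_\infty\le I_N+1$. ∎

**Reachable states.** Let $\mathcal A$ be the closure of the set of states $(x_t,P_t,\theta_t,G_t)$ that can be produced from the initial condition by choosing finitely many values of $x$.

The recursion is continuous, so $\mathcal A$ is closed under further choices of $x$. The shocks have a positive density, so every open set that meets $\mathcal A$ is visited with positive probability. The hypotheses of Lemmas 3 and 4 survive sufficiently small perturbations of the states constructed below. It therefore suffices to find starting states for both lemmas in $\mathcal A$.

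Put $\zeta=(1,F_0)'$.

**Lemma 5.** *Let $x_0=0$ and $B_0\ne0$. There is a finite set $\mathcal E$, containing $0$, with the following property. If $\theta^\#\zeta\notin\mathcal E$, then for all large $L$ the set $\mathcal A$ contains a state whose transition estimate is exactly $\theta^\#$. As $L\to\infty$, the triple $(x/L,P,G/L^2)$ at this state converges, and the limit of $G/L^2$ is positive definite.*

*Proof.* Nothing is updated when $x=0$. We may therefore move to $x=L$ with unchanged beliefs, and relabel that date 0. Choose $x_1=\vartheta z_0$ and $x_2=\vartheta z_1$ for a parameter $\vartheta$, and put $\mu=\vartheta\zeta$. As $L\to\infty$,
$$P_1\to T(P_0,\theta_0),\qquad \theta_1\to\theta_0+(\mu-\theta_0\zeta)\frac{\zeta'G_0^{-1}}{\zeta'G_0^{-1}\zeta},\qquad \gamma_1\to\frac{\mu^2}{1+\mu^2}.$$
In particular, the limits of $F_1$ and $P_2$ depend on $\vartheta$ only through $\mu$.

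In the limit, $F_1=F_0$ holds exactly when $QF_0+W+\beta P_1B_1\mu=0$. Now $B_1$ is affine in $\mu$, and equals $B_0\ne0$ at $\mu=\theta_0\zeta$. So this equation has at most two roots. Let $\mathcal E$ consist of these roots and $0$.

For $\mu\notin\mathcal E$, $G_2/L^2$ has a positive definite limit, and
$$\theta_2-\vartheta=(\theta_0-\vartheta)G_0G_2^{-1}=O(L^{-2})$$
locally uniformly in $\vartheta$. Apply Brouwer's theorem to $\vartheta\mapsto\theta^\#+\vartheta-\theta_2$ on a small disc around $\theta^\#$. It gives $\vartheta=\theta^\#+O(L^{-2})$ for which $\theta_2=\theta^\#$. ∎

**Success has positive probability.** For almost every $\theta$, $\mu=\theta\zeta\notin\mathcal E$. Apply Lemma 5 with $\theta^\#=\theta$, and let $F_1$ and $P_2$ denote the limits in its proof.

Fix $\mu$ and vary $B$. The limit of $x_2/L$ is $\mu\,(\mu+B(F_1-F_0))$, which vanishes for only one $B$. The equality $P_2=\bar P(\theta)$ means
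$$P_2=R+2WF_0+QF_0^2+\beta P_2\mu^2-\frac{(QF_0+W+\beta P_2\mu B)^2}{Q+\beta P_2B^2},$$
which holds for at most two values of $B$. So for almost every $\theta$, the limit state has $x\ne0$ and $P\ne\bar P$.

Continue with $x_{t+1}=\theta z_t$, which leaves the transition estimate at $\theta$. Consider the limiting path, with $x$ scaled by $L$ and $G$ by $L^2$. By (7), $P_t\ne\bar P$ at every date, because $\gamma_t<1$.

At some date on this path, $|A+BF_t|<1$. Otherwise $X_t\to\infty$, so $P_t\to\bar P$, which contradicts $|M|<1$. Stopping at that date and taking $N=\lfloor L^2\rfloor$ gives the starting states of Lemma 3.

**Failure has positive probability.** Let $\tilde m\to0$ in (21). By (19), $Q\tilde F+W\to(BW-QA)/B\ne0$, so $|\tilde B|\to\infty$. Also $F_0-\tilde F\to\mu/B\ne0$. Hence
$$\tilde\theta\zeta=\tilde m+\tilde B(F_0-\tilde F)\notin\mathcal E$$
for small $\tilde m$. Fix such an $\tilde m$. Apply Lemma 5 with $\theta^\#=\tilde\theta$, fixing $L$ so large that $I>I_*$.

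Continue with $x_{t+1}=\tilde\theta z_t$, which leaves the estimate at $\tilde\theta$. Then $\sum x_t^2<\infty$, since otherwise $P_t\to\tilde P$ and $x_t$ would decay geometrically. So the state converges to a point of $\mathcal A$ with $x=0$. From there, move to $x=1$ and repeat.

Along these repetitions $X\to\infty$ and $P\to\tilde P$, so eventually $|x|\le1$. Since $1-\beta\tilde m^2>3/4$, (7) and (8) give $P-\tilde P=O(X^{-2/3})$. The same bound follows for $F-\tilde F$, and for its weighted average $f-\tilde F$. Finally $\sum(F-\tilde F)^2x^2<\infty$, so $I$ is bounded by (4).

With $N=\lfloor X\rfloor$, the states at the ends of the repetitions satisfy the hypotheses of Lemma 4. Thus $I_t$ stays bounded with positive probability. By Theorem 1, the agent then fails to learn to optimize. ∎

## References

den Boer, A. V., and B. Zwart (2014). Simultaneously learning and optimizing using controlled variance pricing. *Management Science* 60, 770–783.

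Evans, G. W., and B. McGough (2013). Learning to optimize. Presentation, CDMA Workshop, University of St Andrews.

Evans, G. W., and B. McGough (2018). Learning to optimize. Working paper.

Faradonbeh, M. K. S., A. Tewari and G. Michailidis (2020). On adaptive linear-quadratic regulators. *Automatica* 117. arXiv:1806.10749.

Kaji, T., M. Kandori and Y. Yamamoto (2026). Persistent misperception with correctly specified models, Parts I and II. arXiv:2611.39026 and 2611.39027.

Kumar, P. R. (1990). Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Transactions on Automatic Control* 35, 416–424.

Lai, T. L., and H. Robbins (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3, 50–73.

Lai, T. L., and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10, 154–166.

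Lin, W., P. R. Kumar and T. I. Seidman (1985). Will the self-tuning approach work for general cost criteria? *Systems & Control Letters* 6, 77–85.

Marcet, A., and T. J. Sargent (1995). Speed of convergence of recursive least squares: learning with autoregressive moving-average perceptions. In A. Kirman and M. Salmon (eds.), *Learning and Rationality in Economics*. Blackwell.

Polderman, J. W. (1986). On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters* 8, 87–91.

Sternby, J. (1977). On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control* 22, 346–352.
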